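\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\proj}{\mathcal P_{\mathcal Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\Cycle}{\mathsf{Cycle}}

\title{\bf On Accelerating Gradient Descent Ascent by Stepsizes Alone\\ for Nonconvex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent ascent (GDA) for $\min_x\max_{y\in\Y}f(x,y)$, where $f$ is smooth, nonconvex in $x$ and concave in $y$. Lin, Jin and Jordan proved that GDA finds an $\epsilon$-stationary point of $\Phi=\max_{y\in\Y}f(\cdot,y)$ in $O(\epsilon^{-6})$ iterations, and in $O(\kappa^2\epsilon^{-2})$ iterations under strong concavity with condition number $\kappa$. We reduce these bounds to $O(\epsilon^{-3.787})$ and $O(\kappa^{0.894}\epsilon^{-2})$ by changing only the stepsizes. They follow a deterministic schedule, fixed in advance, with long ascent steps and occasional negative descent steps. The second bound lies below the known $\Omega(\kappa\epsilon^{-2})$ lower bound for constant stepsizes. When $f$ is affine in $y$, the first bound becomes $O(\epsilon^{-3})$. We also obtain $O(\epsilon^{-3.894})$ with nonnegative stepsizes.
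\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^m}\ \max_{y\in\Y}\ f(x,y),
\end{equation}
where $\Y\subset\R^n$ is convex and compact, and the smooth function $f$ is concave in $y$ and may be nonconvex in $x$. Distributionally robust learning and the minimization of the worst of several losses have this form.

The most basic method for~\eqref{prob} is \emph{gradient descent ascent} (GDA), which stores only the current pair $(x,y)$ and moves each variable along its partial gradient. Lin, Jin and Jordan~\cite{LJJ} analyzed it with two constant stepsizes of very different size. They obtained the complexities $O(\kappa^2\epsilon^{-2})$ in the strongly concave case and $O(\epsilon^{-6})$ in the concave case. Mahdavinia et al.~\cite{MDLM} showed that these bounds are tight for those stepsizes. They also showed that no constant stepsizes give less than $\Omega(\kappa\epsilon^{-2})$.

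Faster algorithms exist (Table~\ref{tab}), but they add proximal anchors, momentum or regularization to the update. In convex minimization, a good stepsize schedule is enough to accelerate gradient descent~\cite{AP}. Ha~\cite{Ha} recently asked whether nonmonotone or signed schedules can help stochastic GDA in nonconvex games. We take up the deterministic question for~\eqref{prob}: \textit{Can stepsizes alone accelerate GDA on nonconvex-concave problems?}

\begin{table}[t]
\centering\small
\caption{Gradient complexity of finding an $\epsilon$-stationary point of $\Phi$ with exact gradients.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & Strongly concave & Concave & Added to GDA\\ \hline\hline
Smoothed GDA~\cite{ZXSL,YOLH,LZS} & $O(\kappa\epsilon^{-2})$ & $O(\epsilon^{-4})$ & anchor\\ \hline
Optimal methods~\cite{LJJb,ZYGKH,PZL} & $\tilde\Theta(\sqrt\kappa\epsilon^{-2})$ & $\Theta(\epsilon^{-3})$ & anchor, momentum\\ \hline\hline
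GDA, constant stepsizes~\cite{LJJ} & $O(\kappa^2\epsilon^{-2})$ & $O(\epsilon^{-6})$ & nothing\\ \hline
GDA, any constant stepsizes~\cite{MDLM} & $\Omega(\kappa\epsilon^{-2})$ & -- & nothing\\ \hline
\textbf{This paper} & $O(\kappa^{0.894}\epsilon^{-2})$ & $O(\epsilon^{-3.787})$ & nothing\\ \hline
\textbf{This paper}, nonnegative stepsizes & -- & $O(\epsilon^{-3.894})$ & nothing\\ \hline
\end{tabular}
\end{table}

\paragraph{Our results:} The answer is yes. Let
\[
\rho=1+\sqrt2,\qquad \theta=\log_\rho2=0.7864\ldots
\]
With a predetermined schedule, GDA needs $O(\kappa^{(1+\theta)/2}\epsilon^{-2})$ iterations in the strongly concave case and $O(\epsilon^{-(3+\theta)})$ in the concave case. The stationarity measures are those of~\cite{LJJ}, and no logarithms are hidden. We add no assumption, and we drop the assumption that $f$ is Lipschitz in $x$. If that assumption is kept, nonnegative stepsizes give $O(\epsilon^{-(7+\theta)/2})$.

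\paragraph{Main techniques:} The analysis has three parts. First, a block of silver ascent steps behaves like one long proximal step, and one negative descent step per block keeps the coupled dynamics stable. Second, a potential with a \emph{convex} quadratic in the maximization variable decreases over every such cycle, even when $y$ is far from a best response. Third, a slow decay of the descent stepsize within each period turns this decrease into a bound on $\|\nabla\Phi\|$ with no further loss in $\kappa$.

\paragraph{Notation.} Norms are Euclidean. We write $\proj$ for the projection onto $\Y$ and $N_\Y(y)=\{s:\ip{s}{v-y}\le0\ \forall v\in\Y\}$ for the normal cone. The letter $C$ denotes a positive absolute constant that may change between occurrences.

\section{Related Work}
\paragraph{GDA in the nonconvex-concave setting.} The closest works are~\cite{LJJ}, whose two deterministic theorems we improve, and the lower bounds of~\cite{MDLM}. Li et al.~\cite{LFDJ} showed that a stepsize ratio of order $\kappa$ is necessary and sufficient for local convergence. Ha~\cite{Ha} proved lower bounds for stochastic GDA with a fixed ratio and nonincreasing stepsizes, under a Polyak--{\L}ojasiewicz condition.

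\paragraph{Other algorithms and lower bounds.} Smoothed GDA~\cite{ZXSL,YOLH,LZS} adds a moving anchor for $x$. Accelerated proximal methods reach $\tilde O(\sqrt\kappa\epsilon^{-2})$ and $\tilde O(\epsilon^{-3})$~\cite{TJNO,LJJb}. The first order is optimal up to logarithms~\cite{ZYGKH,LTZJ}. Lower bounds of order $\epsilon^{-3}$ appear in~\cite{PZL,WGY,ZXS}, and matching algorithms in~\cite{PZL,ZXS}.

\paragraph{Stepsize schedules.} Silver stepsizes and their analysis by recursive gluing are due to Altschuler and Parrilo~\cite{AP}. Their exponent is optimal for gradient descent with deterministic predetermined stepsizes~\cite{YL,JH}. Bok and Altschuler~\cite{BA} proved the silver rate for projected and proximal steps. Our Lemma~\ref{lem:block} is a projected variant of the composable inequalities of~\cite{GSW,ZJ}, for a schedule resembling that of the relaxed proximal point method in~\cite{WMYZ}. Negative stepsizes for GDA were introduced by Shugart and Altschuler~\cite{SA} for convex-concave problems. We use them to imitate the extrapolation of~\cite{Kor,CP}.

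\paragraph{Proof techniques.} Moreau envelopes as potentials come from~\cite{DD}. Moving a comparison point toward the iterate by convex combinations is a device from last-iterate analysis~\cite{ZG}. Our decaying proximal parameter is similar in spirit to recursive regularization~\cite{AZ}, although here nothing is added to the objective.

\section{Preliminaries}
A function is \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz. It is \emph{$\ell$-weakly convex} if adding $\frac\ell2\|\cdot\|^2$ makes it convex. Put $\Phi(x)=\max_{y\in\Y}f(x,y)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\Y$ is nonempty, convex and compact, with diameter at most $D$. The function $f$ is $\ell$-smooth on $\R^m\times\Y$. Each $f(x,\cdot)$ is concave and $\ell_y$-smooth on $\R^n$, where $0\le\ell_y\le\ell$. Finally, $\Phi^\star=\inf\Phi>-\infty$.
\end{assumption}

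In the setting of~\cite{LJJ} one may always take $\ell_y=\ell$. The Moreau envelope of $\Phi$ is $\Phi_\lambda(x)=\min_u\{\Phi(u)+\|u-x\|^2/(2\lambda)\}$. We use the following standard facts.

\begin{lemma}[\cite{DD,LJJ}]\label{lem:facts}
The function $\Phi$ is $\ell$-weakly convex, and $\nabla\Phi_{1/2\ell}(x)=2\ell(x-\hat u)$, where $\hat u$ minimizes $\Phi+\ell\|\cdot-x\|^2$. If each $f(x,\cdot)$ is $\mu$-strongly concave and $\kappa=\ell/\mu$, then the maximizer $y^\star(x)$ is unique, $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$, and $\Phi$ is $2\kappa\ell$-smooth.
\end{lemma}

\begin{definition}
A random output $\hat x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ in the strongly concave setting, and if $\E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\epsilon^2$ in the concave setting.
\end{definition}

The initial gaps are $\Delta_\Phi=\Phi(x_0)-\Phi^\star$ and $\widehat\Delta_\Phi=\Phi_{1/2\ell}(x_0)-\Phi^\star$.

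\section{Main Results}
Algorithm~\ref{alg} is simultaneous GDA with time-varying stepsizes. Its only randomness is the choice of the output.

\begin{algorithm}[h]
\caption{GDA with a Stepsize Schedule}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\R^m$, $y_0\in\Y$, a finite list of pairs $(\eta_x^t,\eta_y^t)$, a set $\mathcal O$ of output times.
\FOR{each pair in the list, $t=0,1,\dots$}
\STATE $x_{t+1}\leftarrow x_t-\eta_x^t\nabla_xf(x_t,y_t)$,
\STATE $y_{t+1}\leftarrow\proj\big(y_t+\eta_y^t\nabla_yf(x_t,y_t)\big)$.
\ENDFOR
\STATE \textbf{Return:} $\hat x=x_t$ with $t$ uniform in $\mathcal O$.
\end{algorithmic}
\end{algorithm}

For $H>0$, define lists of stepsizes by
\[
\pi_0(H)=(H),\qquad \pi_j(H)=\big(\pi_{j-1}(H/\rho),\ H/\rho^2,\ \pi_{j-1}(H/\rho)\big).
\]
The list $\pi_j(H)$ has $2^{j+1}-1$ entries, which sum to $H$ because $\rho^2=2\rho+1$. Let $j\ge0$ be the least integer with $\rho^j\ge\ell_yH$. We write $\Block(H)$ for the list of pairs $(0,h)$ with $h$ running through $\pi_j(H)$. It has at most $1+4(\ell_yH)^\theta$ entries. Our main schedules are concatenations of the lists
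\begin{equation}\label{cycle}
\Cycle(\eta,\Lambda)=\Big(\Block(2\Lambda/3),\ \ (3\eta,\,0),\ \ (-2\eta,\,\Lambda/3)\Big).
\end{equation}
Within a cycle, the descent stepsizes sum to $\eta$ and the ascent stepsizes sum to $\Lambda$.

\subsection{Nonconvex-strongly-concave minimax problems}\label{sec:sc}
\begin{theorem}\label{thm:sc}
Let Assumption~\ref{ass} hold, let each $f(x,\cdot)$ be $\mu$-strongly concave, and put $\kappa=\ell/\mu$. There is a periodic schedule, depending only on $\ell,\ell_y,\mu$, with which Algorithm~\ref{alg} returns an $\epsilon$-stationary point after
\[
O\left(\sqrt\kappa\,\Big(1+\frac{\ell_y\sqrt\kappa}{\ell}\Big)^{\theta}\Big(1+\frac{\ell(\Delta_\Phi+\mu D^2)}{\epsilon^2}\Big)\right)
\]
iterations. Since $\ell_y\le\ell$, this is at most
\[
O\left(\kappa^{(1+\theta)/2}\Big(1+\frac{\ell(\Delta_\Phi+\mu D^2)}{\epsilon^2}\Big)\right).
\]
\end{theorem}

\begin{remark}
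The schedule and the output times are given in Appendix~\ref{app:scpar}. The bound of~\cite[Theorem~4.4]{LJJ} can be written as $O(\kappa^2\ell(\Delta_\Phi+\mu D^2)\epsilon^{-2})$. The leading term therefore keeps its form, with $\kappa^2$ replaced by $\kappa^{(1+\theta)/2}\le\kappa^{0.894}$.
\end{remark}

\subsection{Nonconvex-concave minimax problems}\label{sec:c}
Because $D$ is only an upper bound on the diameter, we may assume $\epsilon\le\ell D$.

\begin{theorem}\label{thm:c}
Let Assumption~\ref{ass} hold and $0<\epsilon\le\ell D$. Repeat $\Cycle(\eta,\Lambda)$ with $\eta=\epsilon/(256\ell^2D)$ and $\Lambda=25D/(2\epsilon)$, and let $\mathcal O$ consist of the starting times of the cycles. Then Algorithm~\ref{alg} returns an $\epsilon$-stationary point after
\[
O\left(\frac{\ell D}{\epsilon}\Big(1+\frac{\ell_yD}{\epsilon}\Big)^{\theta}\Big(1+\frac{\ell\widehat\Delta_\Phi}{\epsilon^2}\Big)\right)
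\]
iterations.
\end{theorem}

An exponent below $4$ does not require negative stepsizes.

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{ass} hold and $0<\epsilon\le\ell D$, and let $f(\cdot,y)$ be $L$-Lipschitz for every $y\in\Y$. There is a periodic schedule of nonnegative stepsizes with which Algorithm~\ref{alg} returns an $\epsilon$-stationary point after
\[
O\left(\Big(\frac{\ell D+L}{\epsilon}\Big)^{(3+\theta)/2}\Big(1+\frac{\ell\widehat\Delta_\Phi}{\epsilon^2}\Big)\right)
\]
iterations.
\end{theorem}

For comparison, the leading term in the concave case of~\cite{LJJ} is $\ell^3L^2D^2\widehat\Delta_\Phi\epsilon^{-6}$.

\subsection{Discussions}
If $\ell_y=O(\sqrt{\ell\mu})$, Theorem~\ref{thm:sc} gives $O(\sqrt\kappa\epsilon^{-2})$. If $\ell_y=O(\epsilon/D)$, Theorem~\ref{thm:c} gives $O(\epsilon^{-3})$. In these regimes GDA matches the orders of the optimal methods in Table~\ref{tab}. The second regime contains every objective that is affine in $y$, and there the schedule has period three. For any $\ell_y$, a cycle uses $\nabla_xf$ only twice, so the numbers of $x$-gradients are always $O(\sqrt\kappa\epsilon^{-2})$ and $O(\epsilon^{-3})$.

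Since $x$ is fixed during a block, the schedule resembles multistep GDA. However, a block is not asked to solve the inner problem. In Theorem~\ref{thm:c} its stepsizes sum to order $D/\epsilon$, whereas the max-oracle in~\cite{LJJ} uses a sum of order $\ell D^2/\epsilon^2$.

The results have limits. For general $\ell_y$ they improve the guarantees for GDA and Smoothed GDA, but they do not reach the optimal oracle complexity. We do not prove that our exponents are the best possible for GDA. The gradients must be exact, and the absolute constant in our proof of Theorem~\ref{thm:sc} is very large.

\section{Overview of Proofs}
Suppose that a cycle maps $(x,w)$ to $(x^+,w^+)$. If $\eta\ell$ and $\eta\Lambda\ell^2$ are small constants, we find a single number $a$ such that, for all $u\in\R^m$ and $v\in\Y$,
\[
\|x^+-u\|^2\le\|x-u\|^2+2\eta(\Phi(u)-a),\qquad
\|w^+-v\|^2\le\|w-v\|^2+2\Lambda(a-f(x^+,v)),
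\]
up to small errors. An implicit step of sizes $(\eta,\Lambda)$ would satisfy inequalities of the same form. The cycle costs only $O(1+(\ell_y\Lambda)^\theta)$ iterations.

For a parameter $S>0$ and for $0<\lambda<1/\ell$, define
\begin{equation}\label{pot}
\Psi(u,w)=\max_{v\in\Y}\Big\{f(u,v)+\frac{\|v-w\|^2}{2S}\Big\},\qquad
V_\lambda(x,w)=\min_u\Big\{\Psi(u,w)+\frac{\|u-x\|^2}{2\lambda}\Big\}.
\end{equation}
Write $\eta=\delta\tau$ and $\Lambda=\delta S$. The plus sign in $\Psi$ allows us to maximize the second inequality over $v$. Adding the first then cancels $a$, which shows that $V_\lambda$ decreases for $\lambda\approx\tau$.

\subsection{Nonconvex-strongly-concave minimax problems}
Take $S\asymp1/\mu$. With $\tau\asymp1/\ell$, stability permits $\delta\asymp\kappa^{-1/2}$. A constant fraction of a proximal step on $\Phi$ then takes about $\sqrt\kappa$ cycles, each of length $\kappa^{\theta/2}$. This explains the exponent.

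The decrease of $V_\lambda$ controls $\|\nabla\Phi\|$ without loss only when $\tau\lesssim1/(\kappa\ell)$. We therefore let $\tau$ decay to that level within each period. Set $\ell=1$. At cycle $k$, let $R_k$ be the decrease of the potential still to come in the period, and let $T_k$ bound the sum of the remaining descent stepsizes. For a squared residual $Q_k$ we prove
\[
R_k-R_{k+1}\ge(1-CT_k^{1/20})\,\eta_kQ_k,\qquad R_k\le(1+CT_k^{1/20})\,T_kQ_k .
\]
Both leading constants equal one, so $R_k/T_k$ grows by at most a constant factor over the period. The average of $Q_k$ at the end of the period is thus $O(R_0)$, and the values $R_0$ telescope over periods.

\subsection{Nonconvex-concave minimax problems}
Take $\tau\asymp1/\ell$ and $S\asymp\ell D^2/\epsilon^2$. Then $\Psi(\cdot,w)$ is within $O(\epsilon^2/\ell)$ of $\Phi$, and the decrease of $V_\tau$ directly controls $\|\nabla\Phi_{1/2\ell}\|$. Stability permits $\delta\asymp\epsilon/(\ell D)$. This gives $O(\epsilon^{-3})$ cycles of length $O(\epsilon^{-\theta})$.

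\section{Conclusion}
Predetermined stepsizes reduce the complexity of GDA to $O(\kappa^{0.894}\epsilon^{-2})$ for nonconvex-strongly-concave problems and to $O(\epsilon^{-3.787})$ for nonconvex-concave problems. The best exponents attainable by a schedule remain unknown, with or without negative stepsizes.

\appendix
\section{Proof of Technical Lemmas}

\subsection{One projected step of arbitrary length}
\begin{lemma}\label{lem:step}
Let $\varphi$ be differentiable and $\mu$-strongly convex, with $\mu\ge0$. Let $z\in\Y$, $e\in\nabla\varphi(z)+N_\Y(z)$ and $h>0$. Put $z^+=\proj(z-h\nabla\varphi(z))$ and $p=(z-z^+)/h$. Then $\|p\|\le\|e\|$ and, for all $v\in\Y$,
\begin{gather}
\varphi(v)\ge\varphi(z)+\ip{p}{v-z^+}-h\|e\|^2,\label{step1}\\
\|z^+-v\|^2+2h(\varphi(z)-\varphi(v))+\mu h\|z-v\|^2\le\|z-v\|^2+h^2\|e\|^2.\label{step2}
\end{gather}
\end{lemma}
\begin{proof}
We have $p-\nabla\varphi(z)\in N_\Y(z^+)$ and $e-\nabla\varphi(z)\in N_\Y(z)$. Splitting $v-z=(v-z^+)+(z^+-z)$ in the strong convexity inequality gives
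\[
\varphi(v)\ge\varphi(z)+\ip{p}{v-z^+}-h\ip{e}{p}+\tfrac\mu2\|v-z\|^2 .
\]
The choice $v=z$ gives $\|p\|^2\le\ip ep$. Hence $\|p\|\le\|e\|$, and~\eqref{step1} follows. For~\eqref{step2}, multiply the display by $2h$. Then use $2h\ip{p}{z^+-v}=\|z-v\|^2-\|z^+-v\|^2-h^2\|p\|^2$ and $2\ip ep-\|p\|^2\le\|e\|^2$.
\end{proof}

\subsection{One block}
\begin{lemma}\label{lem:block}
Let $\varphi$ be convex and $\ell_y$-smooth on $\R^n$, and let $\rho^j\ge\ell_yH$. Suppose that projected gradient descent with stepsizes $\pi_j(H)$ maps $w\in\Y$ to $y$. Then there is $e\in\nabla\varphi(y)+N_\Y(y)$ such that
\begin{equation}\label{block}
\|y-v\|^2+2H(\varphi(y)-\varphi(v))+H^2\|e\|^2\le\|w-v\|^2\qquad\forall v\in\Y .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, put $p=(w-y)/H$ and $e=p+\nabla\varphi(y)-\nabla\varphi(w)$. Then $e-\nabla\varphi(y)=p-\nabla\varphi(w)\in N_\Y(y)$. Since $\varphi$ is convex and $(1/H)$-smooth, \cite[Theorem~2.1.5]{Nes} gives
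\[
\varphi(w)\ge\varphi(y)+\ip{\nabla\varphi(y)}{w-y}+\tfrac H2\|\nabla\varphi(y)-\nabla\varphi(w)\|^2.
\]
Adding $\varphi(v)\ge\varphi(w)+\ip{\nabla\varphi(w)}{v-w}$, we obtain
\[
\varphi(v)-\varphi(y)\ge\ip{\nabla\varphi(w)}{v-y}+H\ip{e-p}{p}+\tfrac H2\|e-p\|^2\ge\ip{p}{v-y}+\tfrac H2(\|e\|^2-\|p\|^2).
\]
This is~\eqref{block}, because $\|w-v\|^2-\|y-v\|^2=2H\ip{p}{y-v}+H^2\|p\|^2$.

For $j\ge1$, put $\nu=1/\rho$, $K=\nu H$ and $h=\nu K$. The first half of the list maps $w$ to a point $z$, and the induction hypothesis supplies a vector $e_1$ at $z$. The middle step maps $z$ to $z^+=z-hp$. The second half maps $z^+$ to $y=z^+-Kb$, and the hypothesis supplies a vector $e$ at $y$. Let $d=\varphi(z)-\varphi(y)$. Adding the two hypotheses and~\eqref{step2} gives
\begin{equation}\label{glue}
\|y-v\|^2+2H(\varphi(y)-\varphi(v))+\big[2(K+h)d+(K^2-h^2)\|e_1\|^2+K^2\|e\|^2\big]\le\|w-v\|^2 .
\end{equation}
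The hypothesis for the second half, at $v=y$, gives $\|b\|\ge\|e\|$. At $v=z$ it gives
\[
d\ge h\ip pb+\tfrac K2(\|b\|^2+\|e\|^2)\ge\nu K\ip pb+K\|e\|^2 .
\]
Inequality~\eqref{step1} at $v=y$ gives $K\ip pb\ge d-h\|e_1\|^2$. Hence $(1-\nu)d\ge K(\|e\|^2-\nu^2\|e_1\|^2)$. Since $(1+\nu)/(1-\nu)=\rho$, the bracket in~\eqref{glue} is at least
\[
K^2(1-2\nu-\nu^2)\|e_1\|^2+K^2(1+2\rho)\|e\|^2=H^2\|e\|^2 .\qedhere
\]
\end{proof}

\subsection{One cycle}
In the next two lemmas, each $f(x,\cdot)$ is $\mu$-strongly concave with $\mu\ge0$, and the positive parameters satisfy
\begin{equation}\label{cond}
\eta=\delta\tau,\quad\Lambda=\delta S,\quad\delta\le\tfrac12,\quad\tau\ell\le1,\quad\eta\ell\le\tfrac1{100},\quad\eta\Lambda\ell^2\le\tfrac1{20}.
\end{equation}
We set $\zeta=0$ if $\mu S\ge9$, and $\zeta=D^2/S$ otherwise. The list $\Cycle(\eta,\Lambda)$ maps $(x,w)\in\R^m\times\Y$ to $(x^+,w^+)$.

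\begin{lemma}\label{lem:cycle}
There is $a\in\R$ such that, for all $u\in\R^m$ and $v\in\Y$,
\begin{align}
(1-3\eta\ell)\|x^+-u\|^2&\le\|x-u\|^2+2\eta\,(\Phi(u)-a),\label{X}\\
(1+\delta)\|w^+-v\|^2&\le\|w-v\|^2+2\Lambda\,(a-f(x^+,v)+\zeta).\label{Y}
\end{align}
\end{lemma}
\begin{proof}
Let $y$ be the output of the block, and put $g=\nabla_xf(x,y)$ and $h=\Lambda/3$. The last two iterations compute
\[
\bar x=x-3\eta g,\qquad x^+=\bar x+2\eta\nabla_xf(\bar x,y),\qquad w^+=\proj(y+h\nabla_yf(\bar x,y)).
\]
Let $\tilde x=x-\eta g=(2x+\bar x)/3$. Since $x^+-\tilde x=2\eta(\nabla_xf(\bar x,y)-g)$, we have
\begin{equation}\label{drift}
\|x^+-\tilde x\|\le6\eta^2\ell\|g\|,\qquad 0.94\,\eta\|g\|\le\|x^+-x\|\le1.06\,\eta\|g\| .
\end{equation}
We take $a=f(x^+,y)+\eta\|g\|^2/4$.

\emph{The descent variable.} By~\eqref{drift}, $x-x^+=\eta\nabla_xf(x^+,y)+r$ with $\|r\|\le7.1\eta^2\ell\|g\|$. Smoothness and Young's inequality give
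\begin{align*}
\ip{\nabla_xf(x^+,y)}{x^+-u}&\ge f(x^+,y)-f(u,y)-\tfrac\ell2\|x^+-u\|^2,\\
2\ip{r}{x^+-u}&\ge-\tfrac13\eta^2\|g\|^2-152\eta^2\ell^2\|x^+-u\|^2 .
\end{align*}
Insert these into $\|x-u\|^2=\|x^+-u\|^2+2\ip{x-x^+}{x^+-u}+\|x-x^+\|^2$. As $152\eta\ell\le2$ and $0.94^2-\frac13\ge\frac12$, we get
\[
\|x-u\|^2\ge(1-3\eta\ell)\|x^+-u\|^2+2\eta(a-f(u,y)).
\]
This implies~\eqref{X}.

\emph{The ascent variable.} Fix $v$ and let $\Gamma=f(\cdot,y)-f(\cdot,v)$. Lemma~\ref{lem:block} for $-f(x,\cdot)$ gives
\[
\|y-v\|^2+4h^2\|e\|^2\le\|w-v\|^2+4h\Gamma(x).
\]
Apply Lemma~\ref{lem:step} to $-f(\bar x,\cdot)$ at $y$, with the vector $\bar e=e+\nabla_yf(x,y)-\nabla_yf(\bar x,y)$. Since $\|w^+-y\|\le h\|\bar e\|$, it gives
\[
\|w^+-v\|^2+\|w^+-y\|^2+\mu h\|y-v\|^2\le\|y-v\|^2+2h\Gamma(\bar x)+2h^2\|\bar e\|^2 .
\]
Here $\|\bar e\|\le\|e\|+3\eta\ell\|g\|$, so $2h^2\|\bar e\|^2\le4h^2\|e\|^2+4\Lambda^2\eta^2\ell^2\|g\|^2$. The function $\Gamma$ is $2\ell$-smooth and $\ell\|y-v\|$-Lipschitz. Hence
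\begin{align*}
\tfrac23\Gamma(x)+\tfrac13\Gamma(\bar x)&\le\Gamma(\tilde x)+2\ell\eta^2\|g\|^2,\\
\Gamma(\tilde x)-\Gamma(x^+)&\le6\eta^2\ell^2\|g\|\|y-v\|\le\tfrac\eta8\|g\|^2+72\eta^3\ell^4\|y-v\|^2 .
\end{align*}
By~\eqref{cond}, $2\eta\ell+\frac18+2\eta\Lambda\ell^2\le\frac14$ and $144\Lambda\eta^3\ell^4\le\eta\ell\le\delta$. Combining the displays therefore gives
\[
\|w^+-v\|^2+\|w^+-y\|^2+\delta\big(\tfrac{\mu S}3-1\big)\|y-v\|^2\le\|w-v\|^2+2\Lambda(a-f(x^+,v)).
\]
If $\mu S\ge9$, the second and third terms on the left sum to at least $2\delta(\|w^+-y\|^2+\|y-v\|^2)\ge\delta\|w^+-v\|^2$. Otherwise their sum is at least $-\delta D^2\ge\delta\|w^+-v\|^2-2\Lambda\zeta$. In both cases~\eqref{Y} follows.
\end{proof}

\subsection{The potential}
Recall~\eqref{pot} and put $G(u,w)=\Psi(u,w)-\Phi(u)$. For $w\in\Y$ we have $0\le G\le D^2/(2S)$. The function $\Psi(\cdot,w)$ is a maximum of $\ell$-weakly convex functions, so it is $\ell$-weakly convex and the minimizer defining $V_\lambda$ is unique. Moreover, $V_\lambda\ge\Phi^\star$, and $V_\lambda$ is nonincreasing in $\lambda$.

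\begin{lemma}\label{lem:pot}
Suppose that $0<\lambda'<1/\ell$ and $(1+\delta)(1-4\eta\ell)\lambda'\ge\tau$. Then, for every $u$,
\[
V_{\lambda'}(x^+,w^+)\le\Psi(u,w)+\frac{\|x-u\|^2}{2(\tau+\eta)}-\frac{\delta}{1+\delta}G(u,w)+\delta\zeta .
\]
\end{lemma}
\begin{proof}
Let $u^+=(u+\delta x^+)/(1+\delta)$. By weak convexity, for each $v\in\Y$,
\[
(1+\delta)f(u^+,v)\le f(u,v)+\delta f(x^+,v)+\tfrac{\delta\ell}2\|x^+-u\|^2 .
\]
Add~\eqref{Y} divided by $2S$, and maximize over $v$:
\begin{equation}\label{psi}
(1+\delta)\Psi(u^+,w^+)\le\Psi(u,w)+\delta(a+\zeta)+\tfrac{\delta\ell}2\|x^+-u\|^2 .
\end{equation}
Adding~\eqref{X} divided by $2\tau$ cancels $a$:
\[
(1+\delta)\Psi(u^+,w^+)+\frac{1-4\eta\ell}{2\tau}\|x^+-u\|^2\le(1+\delta)\Psi(u,w)-\delta G(u,w)+\frac{\|x-u\|^2}{2\tau}+\delta\zeta .
\]
Divide by $1+\delta$ and use $x^+-u=(1+\delta)(x^+-u^+)$. The left side is then at least $\Psi(u^+,w^+)+\|x^+-u^+\|^2/(2\lambda')\ge V_{\lambda'}(x^+,w^+)$.
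\end{proof}

\section{Proof of the Theorem in Section~\ref{sec:sc}}

\subsection{Choice of parameters}\label{app:scpar}
Let $S=9/\mu$, $T_\star=\kappa^{-10/11}$ and $T_0=1$. Define recursively
\[
\tau_k=\frac{T_k^{11/10}}{100\ell},\qquad\delta_k=\frac1{10\sqrt{\kappa T_k}},\qquad\eta_k=\delta_k\tau_k,\qquad\Lambda_k=\delta_kS,\qquad T_{k+1}=T_k-\ell\eta_k .
\]
Let $N$ be the first index with $T_N<T_\star/2$. It is finite because $\eta_k$ is bounded below while $T_k\ge T_\star/2$. One period consists of $\Cycle(\eta_k,\Lambda_k)$ for $k=0,\dots,N-1$. The output times are the starts of the cycles with index in $I=\{k<N:T_k\le T_\star\}$, in all periods.

Dividing $f$ by $\ell$, we assume from now on that $\ell=1$. Put $\sigma_k=T_k^{1/20}$. For $k<N$ we have $\kappa T_k^{11/10}\ge2^{-11/10}$, and so
\begin{equation}\label{sizes}
\delta_k\le0.15\,\sigma_k,\qquad\tau_k=\sigma_k^2T_k/100,\qquad\eta_k\le0.0015\,\sigma_k^3T_k,\qquad\eta_k\Lambda_k\le10^{-3}.
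\end{equation}
Thus $T_{k+1}\ge0.99T_k>0$, and~\eqref{cond} holds with $\zeta=0$. The sequences $T_k$, $\sigma_k$, $\tau_k$ and $\eta_k=T_k^{3/5}/(1000\sqrt\kappa)$ are decreasing.

For $k\le N$ put $\lambda_k=\tau_k-(1-\sigma_k/2)\eta_k\le\tau_k$. For $k<N$ we have $\tau_k-\tau_{k+1}\le0.011\sigma_k\eta_k$ and $\sigma_{k+1}\ge0.98\sigma_k$. Hence
\begin{equation}\label{lam}
\lambda_{k+1}\ge\tau_k(1-\delta_k+0.47\sigma_k\delta_k)>0 .
\end{equation}
Also $\lambda_N\le\tau_0/2\le\lambda_0$.

Fix a period. In this appendix, $(x_k,w_k)$ denotes the iterate after $k$ of its cycles. Let $V_k=V_{\lambda_k}(x_k,w_k)$, let $u_k$ be the corresponding minimizer, and set
\[
p_k=\frac{x_k-u_k}{\lambda_k},\qquad Q_k=\|p_k\|^2+\frac{G(u_k,w_k)}{\tau_k},\qquad R_k=V_k-V_N .
\]

\subsection{Proof of technical lemmas}
\begin{lemma}\label{lem:desc}
For $k<N$, we have $V_{k+1}\le V_k-(1-0.6\sigma_k)\eta_kQ_k$.
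\end{lemma}
\begin{proof}
We omit the index $k$ on the parameters. By~\eqref{sizes} and~\eqref{lam},
\[
(1+\delta)(1-4\eta)\lambda_{k+1}/\tau\ge(1+0.32\sigma\delta)(1-0.04\sigma\delta)\ge1 .
\]
Lemma~\ref{lem:pot} with $u=u_k$ therefore gives
\[
V_k-V_{k+1}\ge\frac{\lambda(\tau+\eta-\lambda)}{2(\tau+\eta)}\|p_k\|^2+\frac{\eta}{1+\delta}\,\frac{G(u_k,w_k)}\tau .
\]
Here $\tau+\eta-\lambda=(2-\sigma/2)\eta$ and $\lambda/(\tau+\eta)\ge(1-\delta)/(1+\delta)\ge1-0.3\sigma$. Both coefficients are thus at least $(1-0.6\sigma)\eta$.
\end{proof}

Since $1/S<\mu$, the maximizer $v_k$ in the definition of $\Psi(u_k,w_k)$ is unique. Put $m_k=\|v_k-w_k\|^2/(2S)$.

\begin{lemma}\label{lem:res}
For $k<N$, we have $p_k=\nabla_xf(u_k,v_k)$ and $m_k\le2\tau_kQ_k$. For $k\in I$, we have $\|\nabla\Phi(x_k)\|^2\le9Q_k$.
\end{lemma}
\begin{proof}
The first claim is the optimality condition for $u_k$, by Danskin's theorem. Let $y^\star=y^\star(u_k)$. Adding the optimality conditions for $v_k$ and $y^\star$ gives
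\[
\mu\|v_k-y^\star\|^2\le\ip{\nabla_yf(u_k,v_k)-\nabla_yf(u_k,y^\star)}{y^\star-v_k}\le\tfrac1S\ip{v_k-w_k}{v_k-y^\star}.
\]
So $\|v_k-y^\star\|\le\frac19\|v_k-w_k\|$. By the triangle inequality, $\|v_k-y^\star\|\le\frac18\|w_k-y^\star\|$ and $\|v_k-w_k\|\le\frac98\|w_k-y^\star\|$. Taking $v=y^\star$ in~\eqref{pot} shows that
\[
\|w_k-y^\star\|^2\le2S\,G(u_k,w_k)\le2S\tau_kQ_k .
\]
This proves the bound on $m_k$. For $k\in I$ we have $\kappa\tau_k\le1/100$, hence $2S\tau_k\le1$. Lemma~\ref{lem:facts} then gives
\[
\|\nabla\Phi(x_k)\|\le2\kappa\|x_k-u_k\|+\|v_k-y^\star\|+\|p_k\|\le3\sqrt{Q_k}.\qedhere
\]
\end{proof}

The next lemma bounds all the remaining decrease in the period by the current residual.

\begin{lemma}\label{lem:future}
For $s<N$, we have $R_s\le(1+C\sigma_s)T_sQ_s$.
\end{lemma}
\begin{proof}
Write $u,v,m,T,\sigma,\tau$ for the quantities with index $s$, and fix any $q>\sqrt{Q_s}$. By Lemma~\ref{lem:res} and smoothness, $m\le2\tau q^2$ and
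\begin{equation}\label{minor}
f(z,v)\ge\Psi(u,w_s)-m-q\|z-u\|-\tfrac12\|z-u\|^2\qquad\forall z\in\R^m .
\end{equation}

\emph{Step 1: the distance traveled.} For $s\le k\le N$, define $r_k\ge\sigma Tq>0$ by
\[
r_k^2=\|x_k-u\|^2+\frac{\tau_k}S\|w_k-v\|^2+(\sigma Tq)^2 .
\]
Then $r_s^2\le5\tau^2q^2+(\sigma Tq)^2$, so $r_s\le2\sigma Tq$. For cycle $k$, add~\eqref{X} and $\tau_k/S$ times~\eqref{Y}. Using $\tau_{k+1}\le\tau_k$, $\Phi(u)\le\Psi(u,w_s)$ and~\eqref{minor}, we obtain
\[
r_{k+1}^2-r_k^2\le2\eta_k\big(m+qr_{k+1}+2r_{k+1}^2\big)\le2\eta_kr_{k+1}A,\qquad A:=(1+\sigma)q+2r_{k+1}.
\]
The last step uses $m\le\sigma^2Tq^2\le\sigma qr_{k+1}$.

Suppose that $d=r_{k+1}-r_k>0$. The left side equals $2r_{k+1}d-d^2$, which is at least $r_{k+1}d$. So $d\le2\eta_kA$, and then
\[
d\le\eta_kA+\frac{d^2}{2r_{k+1}}\le\eta_kA\Big(1+\frac{2\eta_kA}{r_{k+1}}\Big)\le(1+\sigma)\eta_kA .
\]
Here we used $A/r_{k+1}\le4/(\sigma T)$ and $\eta_k\le\eta_s\le0.0015\sigma^3T$. Whatever the sign of $d$, it follows that
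\[
(1-4\eta_k)r_{k+1}\le r_k+(1+\sigma)^2\eta_kq .
\]
Now $(1-4\eta_k)^{-1}\le e^{5\eta_k}$ and $\sum_{k=s}^{N-1}\eta_k\le T\le\sigma\le1$. Therefore
\[
r_N\le e^{5T}\big(2\sigma+(1+\sigma)^2\big)Tq\le(1+C\sigma)Tq .
\]

\emph{Step 2: the decrease.} Let $z\in\R^m$ and $\xi=\|z-x_N\|$, so that $\|z-u\|\le r_N+\xi$. We have $\Psi(z,w_N)\ge f(z,v)$ and $\lambda_N\le\tau\le\frac14$. Hence~\eqref{minor} gives
\[
\Psi(z,w_N)+\frac{\xi^2}{2\lambda_N}\ge\Psi(u,w_s)-m-qr_N-r_N^2-q\xi+\frac{\xi^2}{4\tau}\ge\Psi(u,w_s)-qr_N-r_N^2-3\tau q^2 .
\]
This is a lower bound on $V_N$. Also $V_s\le\Psi(u,w_s)+\tau q^2/2$. Thus
\[
R_s\le qr_N+r_N^2+4\tau q^2\le(1+C\sigma)Tq^2 .
\]
Letting $q\downarrow\sqrt{Q_s}$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}
\emph{One period.} Lemma~\ref{lem:desc} shows that $R_k\ge0$. Combined with Lemma~\ref{lem:future}, it gives
\[
R_{k+1}\le R_k\Big(1-(1-C\sigma_k)\frac{\eta_k}{T_k}\Big),\qquad\text{that is,}\qquad
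\frac{R_{k+1}}{T_{k+1}}\le\frac{R_k}{T_k}\Big(1+\frac{C\sigma_k\eta_k}{T_{k+1}}\Big).
\]
Since $\eta_k=T_k-T_{k+1}$ and $T_{k+1}\ge T_k/2$,
\[
\sum_{k<N}\frac{\sigma_k\eta_k}{T_{k+1}}\le2\sum_{k<N}T_k^{-19/20}(T_k-T_{k+1})\le2\int_0^1t^{-19/20}\,dt=40 .
\]
Consequently $R_k\le CT_kR_0$ for all $k$.

Let $s$ be the first index with $T_s\le T_\star$. Then $T_s\ge0.99T_\star$, so $I=\{s,\dots,N-1\}$ is nonempty and $\sum_{k\in I}\eta_k=T_s-T_N\ge T_s/3$. Lemma~\ref{lem:desc} gives $0.4\sum_{k\in I}\eta_kQ_k\le R_s\le CT_sR_0$. The numbers $\eta_k$ with $k\in I$ are within a factor $2$ of each other. With Lemma~\ref{lem:res}, we conclude that
\[
\frac1{|I|}\sum_{k\in I}\|\nabla\Phi(x_k)\|^2\le CR_0\le C\big(V_{\lambda_0}(x_0,w_0)-V_{\lambda_0}(x_N,w_N)\big),
\]
where the last step uses $\lambda_N\le\lambda_0$.

\emph{Summing over periods.} The right side telescopes. At the initial point of the algorithm, $V_{\lambda_0}-\Phi^\star\le\Delta_\Phi+D^2/(2S)$. After $K$ periods, with $\ell$ restored, we therefore have
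\[
\E\|\nabla\Phi(\hat x)\|^2\le\frac{C\ell(\Delta_\Phi+\mu D^2)}{K}.
\]
So $K=O(1+\ell(\Delta_\Phi+\mu D^2)\epsilon^{-2})$ periods suffice.

\emph{Length of a period.} Cycle $k$ has at most $3+4(\ell_y\Lambda_k)^\theta$ iterations, and $\ell\Lambda_k\le\sqrt{\kappa/T_k}$. Moreover, $1000\sqrt\kappa\,T_k^{-3/5}(T_k-T_{k+1})=1$. The length of a period is therefore at most
\[
C\sqrt\kappa\int_0^1t^{-3/5}\Big(1+\Big(\frac{\ell_y\sqrt\kappa}{\ell}\Big)^\theta t^{-\theta/2}\Big)dt\le C\sqrt\kappa\Big(1+\frac{\ell_y\sqrt\kappa}\ell\Big)^\theta .
\]
The integral converges because $\theta<4/5$. Multiplying by $K$ proves the theorem. \qed

\section{Proof of the Theorems in Section~\ref{sec:c}}

\subsection{Choice of parameters}
For both theorems we take $\mu=0$ and
\[
\tau=\frac1{8\ell},\qquad S=\frac{400\ell D^2}{\epsilon^2},\qquad\zeta=\frac{D^2}S=\frac{\epsilon^2}{400\ell},\qquad\eta=\delta\tau,\qquad\Lambda=\delta S .
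\]
We run $K=\lceil\delta^{-1}(1+800\ell\widehat\Delta_\Phi\epsilon^{-2})\rceil$ periods, and the output times are their starting times.

For Theorem~\ref{thm:c}, let $\delta=\epsilon/(32\ell D)$. A period is $\Cycle(\eta,\Lambda)$.

For Theorem~\ref{thm:pos}, first replace $D$ by $\max\{D,L/\ell\}$ in all the formulas. Then let
\[
\delta=\frac1{54}\Big(\frac{\epsilon}{\ell D}\Big)^{3/2},\qquad\omega=\ell\sqrt{\eta\Lambda}=\frac{\sqrt{50}\,\delta\ell D}\epsilon<1,\qquad H=\frac{(1+\omega)\Lambda}2,\qquad h=\frac{(1-\omega)\Lambda}2 .
\]
A period is the list $\big(\Block(H),\,(\eta,0),\,(0,h)\big)$.

We write $V=V_\tau$ and $B(x,w)=\|x-u\|$, where $u$ is the minimizer defining $V(x,w)$.

\subsection{Proof of a technical lemma}
\begin{lemma}\label{lem:conv}
Suppose that every period $(x,w)\mapsto(x^+,w^+)$ satisfies
\begin{equation}\label{dec}
V(x^+,w^+)\le V(x,w)-2\delta\ell B(x,w)^2+\delta\zeta .
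\end{equation}
Then $\E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\epsilon^2$.
\end{lemma}
\begin{proof}
Fix $(x,w)$. Let $\hat u$ minimize $\Phi+\ell\|\cdot-x\|^2$, and put $A=\|x-\hat u\|$ and $B=B(x,w)$. Strong convexity of the two minimized functions gives
\begin{align*}
\Psi(\hat u,w)+4\ell A^2&\ge\Psi(u,w)+4\ell B^2+\tfrac{7\ell}2\|u-\hat u\|^2,\\
\Phi(u)+\ell B^2&\ge\Phi(\hat u)+\ell A^2+\tfrac\ell2\|u-\hat u\|^2 .
\end{align*}
Add them, and use $0\le G\le\zeta/2$ and $\|u-\hat u\|\ge|A-B|$. This yields $\zeta/(2\ell)\ge A^2-8AB+7B^2\ge A^2/2-25B^2$. Hence
\[
\|\nabla\Phi_{1/2\ell}(x)\|^2=4\ell^2A^2\le200\ell^2B^2+4\ell\zeta .
\]
Since $\Phi-\Phi^\star\ge0$, we have $\Phi_{1/8\ell}-\Phi^\star\le4(\Phi_{1/2\ell}-\Phi^\star)$. So $V(x_0,y_0)-\Phi^\star\le4\widehat\Delta_\Phi+\zeta/2$. Summing~\eqref{dec} and using $\delta K\ge1$ gives
\[
\E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\frac{400\ell\widehat\Delta_\Phi}{\delta K}+154\ell\zeta\le\epsilon^2 .\qedhere
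\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:c}}
We have $\delta\le1/32$, $\eta\ell=\delta/8$ and $\eta\Lambda\ell^2=50/1024<1/20$. Thus~\eqref{cond} holds. Also $(1+\delta)(1-4\eta\ell)=(1+\delta)(1-\delta/2)\ge1$. Apply Lemma~\ref{lem:pot} with $\lambda'=\tau$ and with $u$ the minimizer defining $V(x,w)$:
\[
V(x^+,w^+)\le V(x,w)-\frac{4\delta\ell}{1+\delta}B(x,w)^2+\delta\zeta .
\]
This implies~\eqref{dec}, so Lemma~\ref{lem:conv} applies. Each of the $K$ periods has $O((1+\ell_yD/\epsilon)^\theta)$ iterations, which gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:pos}}
Consider a period starting at $(x,w)$, and let $y$ be the output of its block. Put $g=\nabla_xf(x,y)$, so that $x^+=x-\eta g$ and $\|g\|\le L$. Let
\[
\tilde x=\tfrac12(x+x^+),\qquad d=\|x-\tilde x\|\le\eta L/2,\qquad a=f(\tilde x,y).
\]
Since $L\le\ell D$ and $\epsilon\le\ell D$, the parameters satisfy
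\begin{equation}\label{small}
\eta\ell\le\omega,\qquad4\omega\eta L^2=\frac{\sqrt{50}\,\delta^2DL^2}{2\epsilon}\le\frac{\epsilon^2}{800\ell}=\frac\zeta2 .
\end{equation}

\emph{The ascent variable.} Fix $v\in\Y$ and let $\Gamma=f(\cdot,y)-f(\cdot,v)$. Apply Lemma~\ref{lem:block} to $-f(x,\cdot)$. Then apply Lemma~\ref{lem:step} to $-f(x^+,\cdot)$, with the vector $e+\nabla_yf(x,y)-\nabla_yf(x^+,y)$. Together they give
\[
\|w^+-v\|^2\le\|w-v\|^2+2H\Gamma(x)+2h\Gamma(x^+)+h^2(\|e\|+\eta\ell L)^2-H^2\|e\|^2 .
\]
Maximizing over $\|e\|$ bounds the last two terms by $h^2H^2(\eta\ell L)^2/(H^2-h^2)\le\Lambda\omega\eta L^2/16$. Since $\Gamma$ is $2\ell$-smooth and $2L$-Lipschitz,
\[
2H\Gamma(x)+2h\Gamma(x^+)=\Lambda\big(\Gamma(x)+\Gamma(x^+)\big)+\omega\Lambda\big(\Gamma(x)-\Gamma(x^+)\big)\le2\Lambda\big(\Gamma(\tilde x)+\ell d^2+\omega\eta L^2\big).
\]
We also have $\ell d^2\le\omega\eta L^2/4$ and $\delta\|w^+-v\|^2\le\Lambda\zeta$. With $\zeta_1=\zeta/2+2\omega\eta L^2$, it follows that
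\[
(1+\delta)\|w^+-v\|^2\le\|w-v\|^2+2\Lambda\big(a-f(\tilde x,v)+\zeta_1\big).
\]
Let $u$ be the minimizer defining $V(x,w)$, and put $B=\|x-u\|$ and $u^+=(u+\delta\tilde x)/(1+\delta)$. The derivation of~\eqref{psi}, with $\tilde x$ in place of $x^+$, gives
\begin{equation}\label{p1}
(1+\delta)\Psi(u^+,w^+)\le\Psi(u,w)+\delta(a+\zeta_1)+\tfrac{\delta\ell}2\|\tilde x-u\|^2 .
\end{equation}

\emph{The descent variable.} Expanding $f(u,y)$ and $f(\tilde x,y)$ around $x$ gives
\begin{equation}\label{p2}
\|x^+-u\|^2=B^2+2\eta\ip{g}{u-\tilde x}\le B^2+2\eta(\Phi(u)-a)+\eta\ell(B^2+d^2).
\end{equation}
Since $u^+$ is a convex combination of $u$ and $\tilde x$,
\begin{equation}\label{p3}
(1+\delta)\|x^+-u^+\|^2=\|x^+-u\|^2+\delta d^2-\tfrac{\delta}{1+\delta}\|\tilde x-u\|^2 .
\end{equation}

\emph{Conclusion.} Add $4\ell$ times~\eqref{p2} and~\eqref{p3} to~\eqref{p1}. The number $a$ cancels because $8\ell\eta=\delta$, and the total coefficient of $\|\tilde x-u\|^2$ is negative. Using $\Phi(u)\le\Psi(u,w)$, we obtain
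\[
(1+\delta)V(x^+,w^+)\le(1+\delta)V(x,w)-\tfrac72\delta\ell B^2+\delta\big(\zeta_1+\tfrac92\ell d^2\big).
\]
By~\eqref{small}, $\zeta_1+\frac92\ell d^2\le\zeta/2+4\omega\eta L^2\le\zeta$. Dividing by $1+\delta$ gives~\eqref{dec}, so Lemma~\ref{lem:conv} applies.

Finally, $\ell\Lambda\le8(\ell D/\epsilon)^{1/2}$, so a period has $O((\ell D/\epsilon)^{\theta/2})$ iterations. There are $K=O((\ell D/\epsilon)^{3/2}(1+\ell\widehat\Delta_\Phi\epsilon^{-2}))$ periods. Recalling that $D$ was replaced by $\max\{D,L/\ell\}$ gives the stated bound. \qed

\end{document}
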